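# Convergence of the Newton Method in DC Microgrids with Arbitrary Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dc microgrid contains both generators and loads, the Kantorovich conditions for the Newton power flow require all the powers to be small. This paper removes the restriction on the generators and replaces the restriction on the loads by the exact one. The undamped Newton method converges from a flat start for every generation profile if and only if the loads can be supplied with the generators switched off. The limit is the high-voltage solution, its basin of attraction contains a translated orthant, and the number of iterations has an explicit logarithmic bound that does not involve the number of nodes. The approximated Newton method also converges for arbitrary generation, provided that the generator terminals are at 1/3 pu or more when the generators are off. An example shows that solvability alone does not ensure convergence to the high-voltage solution.

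## I. Introduction

DC microgrids connect photovoltaic units, batteries and electronic loads through converters that often regulate their own power. The steady state is therefore the solution of a non-linear system. In planning and operation this system is solved many times, with generation ranging from zero to the installed capacity, so a useful convergence guarantee should cover that whole range.

Garcés [1] analyzed the Newton method applied to the nodal current balance. Let $\alpha$ be the largest absolute power, $\rho$ the norm of the impedance matrix and $\mu$ the no-load current mismatch at the flat start. His main result, Proposition 1 of [1], gives quadratic convergence in master-slave operation if

$$
2\alpha\rho+\mu\rho<1,\qquad \frac{\alpha\rho^2(1-\alpha\rho)(\alpha+\mu)}{(1-2\alpha\rho-\mu\rho)^3}<\frac14 . \tag{1}
$$

He also studied an approximated method with a constant Jacobian, under conditions that require $\alpha\rho<1/2$.

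Solvability is now well understood. Sufficient conditions appear in [2], [3], and Todescato [4] improved them by treating generation and demand separately. Matveev et al. [5] obtain the high-voltage solution as the limit of a differential equation, and Jeeninga et al. [6] characterize the feasible powers of any sign. Taheri and Kekatos [7] prove convergence of two fixed-point solvers under limits on the generation, and study an energy function. None of these results covers the Newton iteration.

If all the power terminals are loads, the equations are order convex and the monotone Newton theory [8, Sec. 13.3] applies. To our knowledge this is also the setting of the Newton results of Liu et al. [9], [10], and we claim no novelty for it. Generators and loads have opposite curvatures, so that theory does not apply when both are present.

In this paper we keep the two iterations of [1] and allow any amount of generation. Proposition 1 replaces (1) by solvability of the grid without generators, which is the weakest condition that can be imposed on the loads alone. Proposition 2 bounds the number of iterations, and Proposition 3 treats the approximated method. The main tool is a family of boxes, indexed by $t\in(0,1]$, in which each Newton step squares $1-t$. Using concavity to improve a scalar comparison factor is an idea from the theory of concave and mixed monotone operators [11], [12].

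Section II presents the model. Sections III and IV analyze the Newton method and the approximated method. Examples and conclusions follow in Sections V and VI.

## II. Grid Model

Products, quotients and inequalities of vectors are taken entry by entry. We write $e$ for the vector of ones and $\|\cdot\|$ for the supremum norm and its induced matrix norm. The symbols $\succ$ and $\succeq$ denote the order of symmetric matrices.

### A. Master-slave operation

After Kron reduction of the resistive terminals, the currents at the power terminals are $Y_{pv}v_v+Y_{pp}v$, where $v_v>0$ is the master voltage. Put

$$Y=Y_{pp},\qquad Z=Y^{-1},\qquad b=-Y_{pv}v_v,\qquad v_{oc}=Zb .$$

Thus $v_{oc}$ is the open-circuit voltage. Write the injected power as $P=g-d$, with generation $g\ge0$ and demand $d\ge0$. Any such decomposition is allowed, and the best one uses the positive and negative parts of $P$. The power flow asks for $v>0$ with

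$$
F(v)=P/v+b-Yv=0. \tag{2}
$$

The constants in (1) are $\alpha=\|P\|$, $\rho=\|Z\|$ and $\mu=\|Ye-b\|$.

### B. Island operation

An island whose droop converters inject the currents $C(v_n-v)$, with $C\ne0$ diagonal and non-negative and $v_n>0$, also has the form (2). In that case $Y=Y_s+C$ and $b=Cv_n$, where $Y_s$ is the reduced admittance matrix of the island, and the results below apply. The island model of [1] uses a power-voltage droop instead, and it is not treated here.

## III. Newton Method

Define

$$J(v)=-DF(v)=Y+\operatorname{diag}(P/v^2),\qquad L(v)=Y-\operatorname{diag}(d/v^2),$$

so that $J(v)\succeq L(v)$. The Newton iteration is

$$
v_{k+1}=N(v_k),\qquad N(v)=v+J(v)^{-1}F(v)=J(v)^{-1}(b+2P/v). \tag{3}
$$

We use the following assumptions.

- **A1.** $Y$ is symmetric and positive definite with non-positive off-diagonal entries, $b\ge0$, and $v_{oc}>0$.
- **A2.** The grid without generators, $Yv+d/v=b$, has a positive solution.
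- **A3.** $Ye\ge b$.

A1 holds in every connected resistive grid and is assumed throughout. A3 holds when the master voltage, or the droop reference, is at most 1 pu. It is used only where stated.

If $Y$ is reducible, then (2) and both iterations split into independent blocks, which we call feeders. It suffices to argue on each feeder, so **in the lemmas and in all proofs $Y$ is irreducible**.

We need some classic facts about M-matrices [13, Chs. 2 and 6].

**Theorem 1.** *Let $A$ be symmetric and irreducible, with non-positive off-diagonal entries.*

*(a) If $A\succ0$, all entries of $A^{-1}$ are positive.*

*(b) If $Ax\ge0$ for some $x>0$, then $A\succeq0$.*

*(c) The smallest eigenvalue of $A$ is simple and has a positive eigenvector. Hence, if $A\succeq0$ and $D\neq0$ is diagonal and non-negative, then $A+D\succ0$.*

*(d) If $x\le y$ and the $i$-th entries of $x$ and $y$ agree, then $(Ax)_i\ge(Ay)_i$.*

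The next statement describes a grid that has only loads and whose open-circuit voltage is $a$. It is essentially known (compare [5], [6]). Let $\mathcal A$ be the set of vectors $a$ for which some $v>0$ satisfies

$$
v+Z(d/v)\le a. \tag{4}
$$

**Theorem 2.** *For $a\in\mathcal A$, inequality (4) has a largest positive solution $W(a)$, which satisfies it with equality. Moreover:*

*(a) If $\tilde a\ge a$, then $\tilde a\in\mathcal A$ and $W(\tilde a)\ge W(a)+\tilde a-a$.*

*(b) $\mathcal A$ is convex and every entry of $W$ is concave.*

*(c) If $\tilde a$ decreases to $a$, then $W(\tilde a)\to W(a)$.*

*(d) $L(v)\succeq0$ for $v\ge W(a)$, and $L(v)\succ0$ for $v>W(a)$.*

*Proof.* See the Appendix. ∎

Assumption A2 says that $v_{oc}\in\mathcal A$. We write $w=W(v_{oc})$ for the voltages with the generators off.

**Lemma 1.** *Under A2, equation (2) has exactly one solution $v^*\ge w$, and it dominates every positive solution. If $g\ne0$, then $v^*>w$ and $J(v)\succ0$ for all $v\ge w$.*

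*Proof.* If $g=0$, take $v^*=w$. Let $g\neq0$. Theorems 2(d) and 1(c) give $J(v)\succ0$ for $v\ge w$. The map $v\mapsto Z(b+P/v)$ sends the box $w\le v\le Z(b+g/w)$ into itself, so it has a fixed point $v^*$ by Brouwer's theorem. This point satisfies $v^*-w\ge Z(g/v^*)>0$.

Let $\tilde v$ be any positive solution and put $u=\max(w,\tilde v)$. Since $F(w)\ge0$ and $F(\tilde v)=0$, Theorem 1(d) gives $F(u)\ge0$. But $F(u)=J(\sqrt{uv^*})(v^*-u)$, so $u\le v^*$ by Theorem 1(a). The same argument applies to any solution above $w$ in place of $v^*$, which proves uniqueness. ∎

To compare a Newton step with a vector $x>0$, we use the tangent of $1/x$ at $v$:

$$
\tau(v,x)=\frac2v-\frac{x}{v^2}=\frac1x-\frac{(x-v)^2}{xv^2}\le\frac1x. \tag{5}
$$

Equation (3) gives

$$
J(v)\,\big(N(v)-x\big)=b-Yx+P\,\tau(v,x). \tag{6}
$$

The comparison vectors come from replacing each generator by a source that delivers a fraction $t$ of its final current $g/v^*$. For Proposition 2 we also let the master voltage start from a reduced value. Fix $\eta\in[0,1)$ with $(1-\eta)v_{oc}\in\mathcal A$, and suppose that $j=\eta b+g/v^*$ is not zero. For $0\le t\le1$ define

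$$\ell_t=W\big((1-\eta)v_{oc}+tZj\big),\qquad x_t=\ell_t-\ell_0 .$$

Then

$$
Y\ell_t+d/\ell_t=(1-\eta)b+tj. \tag{7}
$$

By Theorem 2(a) and (b), for $t>0$,

$$
x_t\ge tZj>0,\qquad x_t\text{ is non-decreasing},\qquad x_t/t\text{ is non-increasing}. \tag{8}
$$

Moreover, $\ell_1=v^*$. This is immediate if $g=0$. Otherwise $v^*$ solves (7) with $t=1$, so $\ell_1\ge v^*>w$ and $L(\sqrt{\ell_1v^*})(\ell_1-v^*)=0$. This matrix is positive definite by Theorem 2(d).

For $0<s\le t\le1$ define the box

$$\mathcal B(t,s)=\{v:\ \ell_t\le v\le\ell_0+x_t/s\}.$$

We call it *admissible* if $\ell_0+x_t/s\le v^*/t$. By (8) we have $tx_1\le x_t\le x_1$. Hence $\mathcal B(t,t)$ is always admissible, and

$$
t\,v^*\le v\le v^*/t\qquad\text{for }v\in\mathcal B(t,t). \tag{9}
$$

Write $t'=t(2-t)$, so that $1-t'=(1-t)^2$, and define $s'$ in the same way.

**Lemma 2.** *$J(v)\succ0$ on every box $\mathcal B(t,s)$. Moreover:*

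*(a) $N$ maps $\mathcal B(t,t)$ into $\mathcal B(t',t')$.*

*(b) If $\mathcal B(t,s)$ is admissible, $N$ maps it into $\mathcal B(t,\min\{s',t\})$, which is also admissible.*

*Proof.* Every point $v$ of a box satisfies $v>\ell_0$. Hence $J(v)\succeq L(v)\succ0$, and $J(v)^{-1}$ has positive entries.

*Lower bound.* In both cases $\ell_t\le v\le v^*/t$. By (6) and (7),

$$
J(v)\big(N(v)-\ell_{t'}\big)=(1-t')\eta b+d\Big(\frac1{\ell_{t'}}-\tau(v,\ell_{t'})\Big)+g\Big(\tau(v,\ell_{t'})-\frac{t'}{v^*}\Big).
$$

The first two terms are non-negative. For the third, fix a terminal and put $r=v^*/v\ge t$, so that

$$v^*\tau(v,\ell_{t'})=r\,(2-\ell_{t'}/v).$$

If $r\le2-t$, then $\ell_{t'}\le v^*$ shows that this is at least $r(2-r)\ge t(2-t)$. If $r>2-t$, we use $\ell_{t'}\le(2-t)\ell_t\le(2-t)v$, which follows from (8), and again obtain at least $(2-t)t$. The third term is therefore non-negative, and $N(v)\ge\ell_{t'}\ge\ell_t$.

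*Upper bound.* For $0<\sigma\le\theta\le1$, put $y=x_\theta/\sigma$ and $U=\ell_0+y$. Equation (7) gives

$$
YU=(1-\eta)b+\frac\theta\sigma j-\frac d{\ell_0}+\frac{dy}{\ell_0\ell_\theta}\ \ge\ b+\frac g{v^*}-\frac d{\ell_0}+\frac{dy}{\ell_0\ell_\theta}.
$$

By (8), $U\ge v^*$, so $g\,\tau(v,U)\le g/v^*$. Since $U-\ell_\theta=(1-\sigma)y$, we also have

$$
\frac1U-\frac1{\ell_0}+\frac{y}{\ell_0\ell_\theta}=\frac{(1-\sigma)y^2}{U\ell_0\ell_\theta}.
$$

Substituting in (6) and using (5),

$$
J(v)\big(U-N(v)\big)\ge\frac dU\left(\frac{(1-\sigma)y^2}{\ell_0\ell_\theta}-\frac{(U-v)^2}{v^2}\right).
$$

Thus $N(v)\le U$ whenever

$$
v^2\ge\ell_0\ell_\theta\qquad\text{and}\qquad|U-v|\le\sqrt{1-\sigma}\;y. \tag{10}
$$

For (a), take $\theta=\sigma=t'$. By (8), $x_t\ge ty$ and $x_t/t\le x_{t'}/t=(2-t)y$. Hence $|U-v|\le(1-t)y=\sqrt{1-t'}\,y$. In addition,

$$v^2\ge(\ell_0+ty)^2\ge\ell_0(\ell_0+t'y)=\ell_0\ell_{t'},$$

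so (10) holds.

For (b), take $\theta=t$ and $\sigma=\min\{s',t\}$. From $v\ge\ell_t$ we get $v^2\ge\ell_0\ell_t$ and $U-v\le(1-\sigma)y\le\sqrt{1-\sigma}\,y$. On the other side,

$$v-U\le(\sigma/s-1)y\le(1-s)y\le\sqrt{1-\sigma}\,y .$$

So (10) holds again. The new box is admissible because $\sigma\ge s$. ∎

We can now state the main result.

**Proposition 1 (Newton method with arbitrary generation).** *Assume A2 and let $g\ge0$ be arbitrary. Let $v_0>0$ satisfy*

$$
J(v_0)\succ0,\qquad v_0>w/2\ \text{ at the terminals where }g>0. \tag{11}
$$

*Then the iteration (3) is well defined, $v_k\ge w$ for all $k\ge1$, and $v_k$ converges to the high-voltage solution $v^*$. The convergence is quadratic on every feeder where $J(v^*)$ is non-singular, and in particular on every feeder that contains a generator.*

*Condition (11) holds for every $v_0>w$. Under A3 it also holds for the flat start $v_0=e$.*

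*Proof.* Taking $x=w$ in (6) gives

$$
J(v)\big(N(v)-w\big)=d\,\frac{(v-w)^2}{wv^2}+g\,\frac{2v-w}{v^2}. \tag{12}
$$

Suppose that $g\ne0$. At $v=v_0$ the right side is non-negative and not zero, so $v_1>w$. Use the boxes with $\eta=0$, for which $\ell_0=w$. Choose $S\ge1$ with $v_1-w\le Sx_1$. By Theorem 2(c), $x_t\to0$ as $t\to0$, so we can fix $t\in(0,1)$ with

$$x_t\le v_1-w,\qquad Sx_t\le x_1 .$$

With $s=t/S$, it follows from (8) that

$$
\ell_t\le v_1\le w+Sx_1\le w+x_t/s\le w+x_1/t\le v^*/t .
$$

Thus $v_1$ lies in the admissible box $\mathcal B(t,s)$. By Lemma 2(b), the iterates reach $\mathcal B(t,t)$ after finitely many steps. From then on each step squares $1-t$, by Lemma 2(a), and (9) gives $v_k\to v^*$.

If $g=0$, the argument is the classical one. By (12), a step from a point $v$ with $J(v)\succ0$ gives $N(v)>w$, unless $v=w$ at all the loads. In the latter case $N(v)=w$ and $J(w)=J(v)$. In both cases $J(N(v))\succ0$. For $k\ge1$, equation (6) gives

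$$F(v_k)=-d\,\big(1/v_k-\tau(v_{k-1},v_k)\big)\le0 .$$

Hence $v_1\ge v_2\ge\dots\ge w$. The limit solves (2), because $F(v_k)=J(v_k)(v_{k+1}-v_k)\to0$. It therefore equals $w=v^*$.

Taking $x=v^*$ in (6) gives

$$J(v_k)(v_{k+1}-v^*)=-P\,\frac{(v_k-v^*)^2}{v_k^2\,v^*},$$

so the convergence is quadratic when $J(v^*)$ is non-singular. By Lemma 1 this is the case if $g\neq0$.

Finally, $v_0>w$ implies (11) by Theorem 2(d). Under A3 we have $w\le v_{oc}\le e$. The first inequality is strict if $d\ne0$, while $J(e)\succeq Y$ if $d=0$. So $v_0=e$ satisfies (11). ∎

**Corollary 1.** *Assume A3 and fix $d\geq 0$. The Newton method started at $e$ converges to a positive solution of (2) for every $g\ge0$ if and only if A2 holds.*

*Proof.* Sufficiency is Proposition 1. For necessity take $g=0$. ∎

**Remark 1.** Any convergence test that remains satisfied when the generators are switched off must imply A2. This includes (1) and every test given by an upper bound on $|P|$. Notice also that $w$ does not depend on $g$, so every vector above $w$ is a valid warm start for all generation profiles.

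To obtain explicit conditions, define

$$\xi_d=\big\|Z(d/v_{oc})/v_{oc}\big\|,\qquad \xi_g=\big\|Z(g/v_{oc})/v_{oc}\big\|.$$

Part (a) of the next corollary is the solvability test of [3], applied to the loads only.

**Corollary 2.** *(a) If $\xi_d\le1/4$, then A2 holds and $w\ge\frac12(1+\sqrt{1-4\xi_d})\,v_{oc}$. If $\xi_d<1/4$, then $J(v^*)\succ0$.*

*(b) With or without A3, the Newton method converges from $e$ to $v^*$ for every $g\ge0$ if*

$$
2\sqrt{\rho\|d\|}+\mu\rho\le1. \tag{13}
$$

*The convergence is quadratic if the inequality is strict.*

*(c) Condition (1) implies (13) with strict inequality, for $d=\max(-P,0)$.*

*Proof.* (a) For $c>0$, the vector $cv_{oc}$ satisfies (4) with $a=(c+\xi_d/c)v_{oc}$. The larger root of $c+\xi_d/c=1$ gives the first claim. If $\xi_d<1/4$, then $c=1/2$ gives $a<v_{oc}$. Hence $v^*\ge w>W(a)$, and Theorem 2(d) applies.

(b) We have $\|v_{oc}-e\|\le\mu\rho$. If $d\ne0$, then (13) gives $\mu\rho<1$ and $\xi_d\le\rho\|d\|/(1-\mu\rho)^2\le1/4$, with strict inequality if (13) is strict. If $d=0$, then $\xi_d=0$. In both cases A2 holds and

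$$J(e)\succeq(1/\rho-\|d\|)I\succ0 .$$

If $\mu\rho<1$, then $w\le v_{oc}<2e$, so (11) holds at $e$. If $\mu\rho=1$, then $d=0$ and $w\le2e$. In that case (12) gives $v_1\ge w$, so (11) holds at $v_1$. Proposition 1 and part (a) complete the argument.

(c) Put $p=\sqrt{\alpha\rho}<1$ and suppose that $\mu\rho\ge1-2p$. Then

$$(\alpha+\mu)\rho\ge(1-p)^2,\qquad 0<1-2\alpha\rho-\mu\rho\le2p(1-p).$$

The fraction in (1) is then at least $(1+p)/(8p)>1/4$, a contradiction. Hence $2p+\mu\rho<1$, and $\|d\|\le\alpha$ gives the claim. ∎

When the loads have some margin, the boxes also bound the number of iterations.

**Proposition 2 (Error bound from the flat start).** *Assume A3 and let $(1-m)v_{oc}\in\mathcal A$ for some $m\in(0,1)$. If $0<\xi_d<1/4$, one may take $m=1-2\sqrt{\xi_d}$. Put*

$$K=\|1/v_{oc}\|,\qquad \Lambda=\frac{64K^2(1+\xi_g)}{m^4}.$$

*Then the Newton iterates from $v_0=e$ satisfy*

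$$
\left\|\frac{v_k-v^*}{v^*}\right\|\le2\exp(-2^k/\Lambda)\qquad\text{whenever }2^k\ge\Lambda .
$$

*Proof.* The stated value of $m$ comes from $c=\sqrt{\xi_d}$ in the proof of Corollary 2(a).

Take $\eta=m/2$ and $G=(1+\xi_g)/m$. Theorem 2(a) gives $v^*\ge w\ge mv_{oc}$, so

$$\eta v_{oc}\le Zj\le(\eta+\xi_g/m)v_{oc}\le Gv_{oc}.$$

The function $\omega(r)=W(rv_{oc})$ is positive and concave for $r\ge1-2\eta$. Therefore

$$
t\eta v_{oc}\le x_t\le\omega(1-\eta+tG)-\omega(1-\eta)\le\frac{tG}{\eta}\big(\omega(1-\eta)-\omega(1-2\eta)\big)\le\frac{tG}\eta\,\ell_0 .
$$

Choose $t=\eta^2/(2KG)$ and $s=t\eta/K$. Since $K\ge1$, we have $s\le t\le1/2$. Using $\ell_0\le(1-\eta)v_{oc}$ and $v_{oc}\le e$, we obtain

$$
x_t\le\eta v_{oc}\le e-\ell_0,\qquad \frac{x_t}s\ge Kv_{oc}\ge e,\qquad \ell_0+\frac{x_t}s\le\Big(1+\frac1{2t}\Big)\ell_0\le\frac{v^*}t .
$$

So $e$ lies in the admissible box $\mathcal B(t,s)$.

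Let $k_0=\lceil\log_2(2K/\eta)\rceil$. Then $(1-s)^{2^{k_0}}\le\exp(-2t)\le1-t$, and Lemma 2(b) gives $v_{k_0}\in\mathcal B(t,t)$. Note that $2^{k_0}\le4K/\eta\le\Lambda$. For $k\ge k_0$, Lemma 2(a) gives $v_k\in\mathcal B(t_k,t_k)$ with

$$
1-t_k=(1-t)^{2^{k-k_0}}\le\exp\Big(-2^k\frac{t\eta}{4K}\Big)=\exp(-2^k/\Lambda).
$$

By (9), the relative error is at most $(1-t_k)/t_k$, and $t_k>1/2$ when $2^k\ge\Lambda$. ∎

**Remark 2.** A relative error $\varepsilon\le1/2$ is reached after $\lceil\log_2\Lambda+\log_2\ln(2/\varepsilon)\rceil$ iterations. The constants are not optimized, but the logarithmic dependence on the generation cannot be avoided. For a single generator with $v_{oc}=1$, (3) gives $v_{k+1}\le2v_k$, while $v^*>\sqrt{\xi_g}$.

## IV. Approximated Newton Method

The approximated method keeps the flat-start Jacobian $J_0=Y+\operatorname{diag}(P)$ in every step:

$$
v_0=e,\qquad v_{k+1}=v_k+\Delta_k,\qquad \Delta_k=J_0^{-1}F(v_k). \tag{14}
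$$

In this section we assume A2, A3 and

- **A4.** $w\ge1/3$ at the terminals where $g>0$.

By Proposition 1, $J_0\succ0$, so its inverse has positive entries. Define

$$z=e-w\ge0,\qquad q=Ye-b\ge0,\qquad \varphi(v)=v+1/v-2\ge0 .$$

Then $Yz=q+d/w\ge4dz$, because $4w(1-w)\le1$. Since $z>0$ when $d\ne0$, Theorem 1(b) gives

$$
Y\succeq4\operatorname{diag}(d). \tag{15}
$$

We first bound the steps independently of the generation.

**Lemma 3.** *For all $k\ge0$,*

$$
-2z\le\Delta_k\le e+2z,\qquad v_{k+1}\ge w,\qquad Y(v_{k+1}-w)\ge g\,(2-v_{k+1}).
$$

*Proof.* We use induction on $k$, noting that $v_0\ge w$. A direct calculation gives

$$
\begin{aligned}
J_0(2z)&=2q+d\,(2+2\varphi(w))+2gz,\\
J_0(e+2z)&=3q+b+d\,(1+2\varphi(w))+g\,(1+2z).
\end{aligned} \tag{16}
$$

For the bounds on $\Delta_k$ it suffices to prove

$$
-J_0(2z)\le J_0\Delta_k\le J_0(e+2z). \tag{17}
$$

For $k=0$ this follows from $J_0\Delta_0=g-d-q$.

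Let $k\ge1$. Iteration (14) reads $J_0v_{k+1}=b+P(v_k+1/v_k)$, so

$$J_0\Delta_k=(g-d)D,\qquad D=\varphi(v_k)-\varphi(v_{k-1}).$$

The function $\varphi$ decreases to zero on $(0,1]$ and increases with slope less than one on $[1,\infty)$. Hence $D\le\varphi(w)$ where $v_k\le1$, and $D\le\max(\Delta_{k-1},0)$ elsewhere. Exchanging the two iterates gives the corresponding bound on $-D$. By the induction hypothesis,

$$
-\max\{\varphi(w),2z\}\le D\le\max\{\varphi(w),1+2z\}.
$$

Now $\varphi(w)=z^2/w$. At the generators, A4 gives $\varphi(w)\le2z$. At every terminal, $2z\le1+2z^2\le1+2\varphi(w)$. Consequently

$$
-2gz\le gD\le g(1+2z),\qquad -d\,(2+2\varphi(w))\le-dD\le d\,(1+2\varphi(w)).
$$

Adding these inequalities and using (16) proves (17).

For the other two claims, let $k\geq 0$ and put $c=v_k+1/v_k-v_{k+1}=1/v_k-\Delta_k$. Then

$$
Y(v_{k+1}-w)=gc+d\,(1/w-c),\qquad c\ge2-v_{k+1}. \tag{18}
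$$

Let $y=\max(w-v_{k+1},0)$. We claim that $c\le1/w+y$. Where $w\le v_k\le1/w$, this follows from $v_k+1/v_k\le w+1/w$. Where $v_k>1/w$, we have $c\le w+2z=2-w\le1/w$.

At a terminal $i$ with $y_i>0$ we have $v_{k+1}<1$, and hence $c>0$. Theorem 1(d) and (18) give

$$(Yy)_i\le\big(Y(w-v_{k+1})\big)_i\le d_iy_i .$$

Thus $y^\top(Y-\operatorname{diag}(d))y\le0$, and (15) forces $y=0$. Hence $v_{k+1}\ge w$ and $c\le1/w$, and (18) gives the last claim. ∎

**Lemma 4.** *$J(v)\preceq2J_0-Y/8$ on the closed convex hull of the iterates.*

*Proof.* Let $Q(v)=\operatorname{diag}\big(g\max(1/v^2-2,0)\big)$. We first show that $Q(v)\preceq\frac38Y$ at each iterate. This is trivial if $Q(v)=0$, as happens at $v_0$.

Let $v$ be an iterate with $Q(v)\ne0$, and put $x=\min(v,e)-w$. Theorem 1(d) and Lemma 3 give

$$
Yx\ge g\,(2-v)\ \text{ where }v<1,\qquad Yx\ge Yz\ge0\ \text{ elsewhere}.
$$

So $Yx$ is non-negative and not zero, which implies $x>0$. At a terminal where the entry of $Q(v)$ is positive, we have $1/3\le v<1$ and $x\le v-1/3$. At such a terminal,

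$$
Q(v)x\le g\,(1-2v^2)\,\frac{v-1/3}{v^2}\le g\cdot\frac{2-v}2\cdot\frac34\le\frac38\,Yx .
$$

The middle step uses $v\ge1/4$ and $(3v-2)^2\ge0$. Hence $(\frac38Y-Q(v))x\ge0$, and Theorem 1(b) gives $Q(v)\preceq\frac38Y$.

The entries of $Q$ are convex and continuous, so this bound extends to the closed convex hull. There, by (15),

$$
J(v)\preceq Y+2\operatorname{diag}(g)+Q(v)=2J_0-Y+2\operatorname{diag}(d)+Q(v)\preceq2J_0-Y/8 .\qquad∎
$$

**Proposition 3 (Approximated Newton method with arbitrary generation).** *Under A2–A4, iteration (14) converges to $v^*$, whatever the size of $g$. The convergence is at least linear on every feeder where $J(v^*)$ is non-singular.*

*Proof.* Consider the energy function

$$E(v)=\tfrac12v^\top Yv-b^\top v-P^\top\ln v .$$

Its gradient is $-F$ and its Hessian is $J$. Taylor's formula and Lemma 4 give

$$
E(v_{k+1})-E(v_k)\le-\Delta_k^\top J_0\Delta_k+\tfrac12\Delta_k^\top(2J_0-Y/8)\Delta_k=-\tfrac1{16}\Delta_k^\top Y\Delta_k .
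$$

By Lemma 3 the iterates stay in $\{v\ge w\}$, where $E$ has compact sublevel sets. Hence they are bounded and $\Delta_k\to0$, so $F(v_k)\to0$. Every cluster point is a solution above $w$, and Lemma 1 gives $v_k\to v^*$.

If $J(v^*)$ is non-singular, then $0\prec J(v^*)\prec2J_0$ by Theorem 2(d) and Lemma 4. The derivative of the iteration at $v^*$ is $I-J_0^{-1}J(v^*)$, which is therefore a strict contraction in the norm $(x^\top J_0x)^{1/2}$. ∎

**Corollary 3.** *If $v_{oc}=e$ and $\|Zd\|\le1/4$, both methods converge from the flat start for every $g\ge0$. The constant $1/4$ cannot be increased.*

*Proof.* A3 holds with equality, and Corollary 2(a) gives A2 with $w\ge e/2$. Thus Propositions 1 and 3 apply. For a single load with $Zd>1/4$, equation (2) has no real solution. ∎

**Remark 3.** A4 is far below any practical voltage limit. We do not know whether it can be removed.

## V. Numerical Examples

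### A. The 21-node microgrid

Take the resistances and powers in Table I of [1], with the master at 1 pu and no resistive loads. Then $v_{oc}=e$ and $\mu=0$, so the constants differ slightly from those reported in [1]. The grid is radial, and each entry of $Z$ is the resistance shared by two paths to the master. This gives $\alpha=0.8$ and $\rho=0.2454$. The largest entry of $Zd$ is at node 18:

$$
\xi_d=0.0054(2.42)+0.0053(1.70)+0.0212(0.57)+0.0081(0.34)=0.036916 .
$$

With $\mu=0$, condition (1) amounts to $\alpha\rho<0.228\ldots$, so it fails when all the powers are multiplied by $1.17$. Corollary 3 guarantees convergence of both methods when the loads are multiplied by any factor up to $6.77$ and the generation by any non-negative factor.

### B. A solvable grid without A2

Solvability of (2) cannot replace A2, even for voltages close to 1 pu. Connect node 1 to a master at 1 pu through a unit conductance, and node 2 to node 1 through a conductance $\lambda/\varepsilon^2$. Let

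$$P=(\lambda/\varepsilon+\lambda,\ -\lambda/\varepsilon),\qquad \lambda>1/2,\quad \varepsilon>0 .$$

Write $v=(x,\,x-\varepsilon y)$ and replace $F$ by $H_\varepsilon=(F_1+F_2,\ \varepsilon F_2/\lambda)$. These linear changes do not alter the Newton iterates. We obtain

$$
H_\varepsilon(x,y)=\left(1-x+\frac\lambda x-\frac{\lambda y}{x(x-\varepsilon y)},\ \ y-\frac1{x-\varepsilon y}\right),
$$

which is smooth at $\varepsilon=0$.

The map $H_0$ has two non-degenerate roots with $x>0$. They are $(1,1)$ and $(\bar x,1/\bar x)$, where $\bar x>1$ solves $\bar x^3=\lambda(\bar x+1)$. Both persist for small $\varepsilon$. At the flat start $(x,y)=(1,0)$,

$$
H_0=\begin{pmatrix}\lambda\\-1\end{pmatrix},\qquad DH_0=\begin{pmatrix}-1-\lambda&-\lambda\\1&1\end{pmatrix},
$$

so the first Newton step for $H_0$ lands exactly on $(1,1)$.

For small $\varepsilon>0$, the first iterate is therefore within $O(\varepsilon)$ of the lower root. The radius of local convergence around that root is bounded below uniformly in $\varepsilon$, so the method converges to it and misses the high-voltage solution. The limit has an indefinite Jacobian, because

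$$-(\varepsilon^2/\lambda)\det J=\det DH_\varepsilon\to2\lambda-1>0 .$$

Since $\bar x\to1$ as $\lambda\to1/2$, both solutions can be placed arbitrarily close to 1 pu.

## VI. Conclusions

If a dc microgrid can supply its loads without its constant-power generators, the Newton method finds the high-voltage solution for every level of generation. It does so from any voltage profile above that of the grid without generators, and from the flat start when the master is at 1 pu or less. No weaker condition on the loads has this property. The approximated method has the same flat-start guarantee under a mild voltage condition.

When generation is indispensable for solvability, the Newton method can converge to the wrong solution. Finding sharp conditions for that case, and for islands with power-voltage droop, is left open.

## Appendix: Proof of Theorem 2

The map $T(v)=a-Z(d/v)$ preserves the order of positive vectors, and (4) says that $v\le T(v)$. Any positive solution of (4) satisfies $v\le a$. Hence the sequence $a,\,T(a),\,T^2(a),\dots$ is non-increasing and stays above every such solution. Its limit is a positive fixed point of $T$ that dominates them all. This is $W(a)$.

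(a) The vector $W(a)+\tilde a-a$ satisfies (4) for $\tilde a$.

(b) The left side of (4) is convex in $v$. A convex combination of $W(a)$ and $W(\tilde a)$ therefore satisfies (4) for the same combination of $a$ and $\tilde a$.

(c) By (a), $W(\tilde a)$ decreases to a limit that is at least $W(a)$. This limit satisfies (4) for $a$, so it equals $W(a)$.

(d) Suppose that the smallest eigenvalue $\nu$ of $L(W(a))$ is negative, and let $x>0$ be a corresponding eigenvector. For $v=W(a)+\varepsilon x$ with small $\varepsilon>0$,

$$Yv+d/v=Ya+\varepsilon\nu x+O(\varepsilon^2)<Ya .$$

Multiplying by $Z$ shows that $v$ satisfies (4), which contradicts the maximality of $W(a)$. Hence $L(v)\succeq L(W(a))\succeq0$ for $v\ge W(a)$. If $v>W(a)$ and $d\ne0$, Theorem 1(c) gives $L(v)\succ0$. If $d=0$, then $L(v)=Y\succ0$. ∎
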